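# Worst-Case Hyperdimensional Accuracy from One Half-Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperdimensional computing (HDC) classifies an input by comparing it with binary class vectors. Yan, Wang, Tang and Wong determined the exact worst-case accuracy of such a classifier on two linearly separable classes, and showed that it falls to 1/2 as the dimension grows. Their lower bound rests on an iterated exchange of mass between coordinates. In this paper, we prove the full theorem using a single perpendicular bisector. Once sorted and scaled, a task at least as hard as the extremal one must be at least as close to it as to itself, so the two coincide. The argument needs no iteration, majorization theorem or Cauchy–Schwarz estimate, and it identifies all worst cases in the same step.

**Keywords:** Hyperdimensional computing · Ternary vectors · Covering radius

## 1 Introduction

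*Hyperdimensional computing* (HDC) stores each class as a long binary vector and assigns an input to the most similar class. Binary entries make this comparison cheap, but they allow only finitely many decision boundaries.

Yan, Wang, Tang and Wong [10, Theorem 1] measured the cost of this restriction. For two linearly separable classes in the unit ball of $\mathbb R^d$, they found the worst-case accuracy of the best binary classifier in every dimension. Exhibiting a hard task takes one line. The work lies in proving that no task is harder, which they do by repeatedly modifying a hypothetical counterexample.

In this paper, we compare an arbitrary task directly with their hard task. The comparison is a linear condition on the classifier, so it extends from a few binary classifiers to all their nonnegative combinations. One of these combinations is the task itself, and this finishes the proof.

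Our contributions are the following:

- We give a self-contained proof of the worst-case theorem of [10], including the exact constant, the monotonicity and the limit.
- The same argument shows that the hardest task is unique up to scaling, sign changes and permutations of coordinates.

**Organisation.** Section 2 sets up the model, and Section 3 states the theorem and reduces it to two lemmas. Section 4 compares the proof with earlier arguments. Sections 5 and 6 discuss its scope and conclude. Both lemmas are proved in the Appendix.

## 2 Background

We use the model of [10]. An encoded input $r$ is uniform on the unit ball of $\mathbb R^d$. Its true class is the index $i\in\{1,2\}$ with the larger value of $R_i\cdot r$, where $R_1,R_2\in[0,1]^d$ are distinct. (Distinctness is implicit in [10], since otherwise both classes are empty.) The prediction is made in the same way from binary vectors $\hat R_1,\hat R_2\in\{0,1\}^d$.

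Only the *task* $x=R_1-R_2$ and the *classifier* $q=\hat R_1-\hat R_2$ matter. The accuracy is

$$
A(x,q)=\Pr[x\cdot r>0,\ q\cdot r>0]+\Pr[x\cdot r<0,\ q\cdot r<0].
$$

Every nonzero $x\in[-1,1]^d$ is a task. Positive scaling does not change $A$, so we let $x$ range over $\mathbb R^d\setminus\{0\}$. The classifier $q=0$ has accuracy zero, so we let $q$ range over $T=\{-1,0,1\}^d\setminus\{0\}$. The worst-case accuracy is then

$$
Acc^w_{2,d}=\inf_{x\ne0}\ \max_{q\in T}A(x,q).
$$

Norms are Euclidean, and $\angle(x,q)=\arccos\frac{x\cdot q}{\|x\|\|q\|}$.

## 3 One half-space is enough

### 3.1 The hardest task

For $1\le k\le d$, let $u_k=(1,\dots,1,0,\dots,0)\in T$ have $k$ ones. We look for a task that makes the same angle with every $u_k$. Solving $a\cdot u_k=\|u_k\|=\sqrt k$ gives the vector used in [10]:

$$
a=(a_1,\dots,a_d),\qquad a_j=\sqrt j-\sqrt{j-1}=\frac1{\sqrt j+\sqrt{j-1}}. \tag{1}
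$$

The common angle is $\alpha=\arccos(1/\|a\|)$.

### 3.2 Worst-case accuracy

**Theorem 1.** *For every $d\ge1$,*

$$
\begin{aligned}
Acc^w_{2,d}
&=2\inf_{x\neq0}\max_{q\in T}\Pr[x\cdot r>0,\ q\cdot r>0]\\
&=\inf_{x\ne0}\max_{q\in T}\Big[1-\frac{\angle(x,q)}{\pi}\Big]\\
&=1-\frac1\pi\arccos\frac1{\sqrt{\sum_{j=1}^d(\sqrt j-\sqrt{j-1})^2}} .
\end{aligned}
$$

*This value decreases strictly with $d$ and tends to $1/2$. The infimum is attained exactly at the vectors obtained from $a$ by positive scaling, sign changes and permutations of coordinates.*

*Proof.* Lemma 1 gives the first two equalities. Lemma 2 gives the third, together with the minimizers. By (1), $a_j^2\ge 1/(4j)$, so $\|a\|$ increases strictly to infinity with $d$. Hence $\alpha$ increases strictly to $\pi/2$. ∎

## 4 Comparison with earlier work

The formula in Theorem 1 and its hard task are taken from [10]. Lemma 1 is the classical random-hyperplane computation (see [5]), which is also used in [10]. The step we simplify is the lower bound on accuracy. Every argument below first sorts the task so that $x_1\ge\dots\ge x_d\ge x_{d+1}:=0$.

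Yan et al. begin by finding the best classifier for each task, using a sorting rule that goes back to O'Leary and Peleg [9]. They then alter a supposed counterexample two coordinates at a time. This requires two cases, a check that the constraints survive, and a termination argument.

Standard tools already give shorter routes, and these are the fairer benchmarks. Put $M=\max_k x\cdot u_k/\sqrt k$. The partial sums of $x$ are at most those of $Ma$, so the Tomić–Weyl theorem on weak majorization [8] gives $\|x\|\le M\|a\|$. This leaves the work to the cited theorem. The shortest other self-contained route we know is the following folklore computation, for which we claim no credit:

$$
\|x\|^2=\sum_k(x_k-x_{k+1})\,x\cdot u_k
\le M\sum_k(x_k-x_{k+1})\sqrt k
=M\sum_k x_ka_k\le M\|x\|\|a\|. \tag{2}
$$

Our proof keeps the fact behind the first equality, namely that a sorted vector is a nonnegative combination of the $u_k$. It uses only the signs of the coefficients. The maximum $M$, the second summation by parts and the final estimate all disappear.

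**Table 1.** What each proof of the lower bound needs after sorting.

| Proof | Ingredients | All worst cases |
|---|---|---|
| Yan et al. [10] | Iterated exchange, two cases, termination | Not treated |
| Majorization | Tomić–Weyl theorem | Needs its equality case |
| Computation (2) | Two summations by parts, Cauchy–Schwarz | Needs the equality case of Cauchy–Schwarz |
| **This paper** | A half-space through $0$ containing every $u_k$ contains $x$ | Same step |

The geometric principle is classical. It is the bisector argument behind the convexity of Voronoi cells and the description of holes in a covering as circumcentres; see [4, Chapter 2] for this background. Our contribution is to observe that it settles Theorem 1 directly.

Related estimates occur in other fields. Bilu and Linial [2] and Lev [7] use the vector $(1/\sqrt j)_j$ to show that passing to binary vectors can lose a logarithmic factor. Lev also obtains lower bounds on cosines from level sets. Zadeh and Constantinides [11] use the same vector to bound angular covering radii for general finite alphabets. The weights (1) appear in the approximation of the Euclidean norm by Barni et al. [1]; see also [3]. For summation by parts as a tool for inequalities, see [6]. Our proof relies on none of these results.

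## 5 Discussion

### 5.1 Limitations

The saving over [10] is the entire exchange procedure. The saving over (2) is smaller, since (2) is already short and the two arguments are related. They share the decomposition of $x$, and expanding a squared distance, as we do to describe the bisector, is also one way to prove Cauchy–Schwarz. The gain is that one containment replaces both the chain of estimates and the analysis of its equality case.

### 5.2 Further discussion of the average case

Among classifiers with $k$ nonzero entries, the largest value of $x\cdot q$ is $|x|_{(1)}+\dots+|x|_{(k)}$, the sum of the $k$ largest absolute coordinates. Lemma 1 therefore gives

$$
\max_{q\in T}A(x,q)=1-\frac1\pi\arccos\Big(\max_{1\le k\le d}\frac{|x|_{(1)}+\dots+|x|_{(k)}}{\sqrt k\,\|x\|}\Big).
$$

Averaging over independent uniform $R_1,R_2\in[0,1]^d$ recovers the formula of [10, Theorem 2]. The decrease of that average with $d$ is supported in [10] by simulation, and we do not prove it here.

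## 6 Conclusion

We have given a short proof of the exact worst-case accuracy of two-class binary HDC. The hardest task is the direction equidistant from $u_1,\dots,u_d$, and one bisecting hyperplane shows that every other sorted direction is strictly easier.

## Appendix: Proofs of the lemmas

**Lemma 1.** *For nonzero $x$ and $q$, each of the two probabilities in $A(x,q)$ equals $\dfrac{\pi-\angle(x,q)}{2\pi}$.*

*Proof.* If the angle is $0$ or $\pi$, each probability is $1/2$ or $0$, respectively. Otherwise, project $r$ orthogonally onto the plane spanned by $x$ and $q$. By rotation invariance, the direction of the projection is uniform on the circle. Each event is the intersection of two half-circles whose midpoints are $\angle(x,q)$ apart. This is an arc of length $\pi-\angle(x,q)$. ∎

**Lemma 2.** *The maximum over $x\neq0$ of $\delta(x)=\min_{q\in T}\angle(x,q)$ is $\alpha$. Up to positive scaling, sign changes and permutations of coordinates, it is attained only at $a$.*

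*Proof.* By (1), the entries of $a$ are positive and decreasing. If $q\in T$ has $k$ nonzero entries, then

$$
a\cdot q\le a_1+\dots+a_k=\sqrt k=\|q\|,
$$

with equality for $q=u_k$. Thus $\delta(a)=\alpha=\angle(a,u_k)$ for every $k$.

Now suppose $\delta(x)\ge\alpha$. The three operations in the statement preserve $\delta$, so we may assume that $\|x\|=\|a\|$ and $x_1\ge\dots\ge x_d\ge x_{d+1}:=0$. It suffices to show that $x=a$.

Because the norms agree, the points at least as close to $a$ as to $x$ form the set

$$
H=\{y:\|y-a\|\le\|y-x\|\}=\{y: x\cdot y\le a\cdot y\},
$$

which is closed under nonnegative linear combinations. It contains every $u_k$, since $\angle(x,u_k)\ge\alpha=\angle(a,u_k)$. Hence it contains

$$
x=\sum_{k=1}^d(x_k-x_{k+1})\,u_k .
$$

This says that $\|x-a\|\le\|x-x\|=0$. ∎
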